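# Hierarchical Kernel Embeddings via Monomial Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sampler of Woodruff and Zandieh (2020) embeds a Gaussian kernel matrix using a short list of monomials. We ask how many variables these monomials must involve, and whether the list can be hierarchical, that is, closed under taking divisors. For data in a box of squared radius $r$ with statistical dimension $s$, we show that $O(r+\log(s/\epsilon))$ variables per monomial suffice, whatever the number of points, the dimension and the regularizer. For constant $\epsilon$ this is optimal. It is exponentially smaller than what any sampling distribution can guarantee, since sampling alone may need $\Omega(\sqrt s)$ variables. For constant $r$ and $\epsilon$, we obtain hierarchical embeddings of $n$ points with $s^{O(\log\log n)}$ monomials, by following the existing sampler with least squares. For data in a ball we prove a bound of $O(r+\log^2 s+\log(1/\epsilon))$ variables, and we show that in high dimension a hierarchical list may need $2^{s-3}$ monomials.

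## 1 Introduction

Most kernel embeddings produce features that mix all input coordinates. The method of Woodruff and Zandieh (2020) is different: up to a common Gaussian factor, its features are monomials, so it turns a kernel machine into an explicit polynomial model.

Polynomial models are usually expected to have interactions of low order, and to contain every divisor of each of their terms (Bien et al., 2013; Cohen & Migliorati, 2018). The second condition makes the polynomial space independent of the choice of origin. A random sample of monomials need not meet either condition. This paper studies the cost of imposing them.

### 1.1 Problem Definition

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$, and let $K_{ij}=e^{-\|x_i-x_j\|_2^2/2}$. For a sequence $I\in[d]^j$ of length $|I|=j\ge0$, let $X_I\in\mathbb R^n$ be the entrywise product of the rows of $X$ listed in $I$. Write $\circ$ for entrywise products and put $g_i=e^{-\|x_i\|_2^2/2}$. Taylor expansion gives
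$$K=\sum_I\phi_I\phi_I^\top,\qquad \phi_I=\frac{g\circ X_I}{\sqrt{|I|!}} .$$
We call $Z$ an *$(\epsilon,\lambda)$-embedding* if
$$\frac{K+\lambda \mathrm{Id}}{1+\epsilon}\preceq Z^\top Z+\lambda \mathrm{Id}\preceq\frac{K+\lambda \mathrm{Id}}{1-\epsilon}.\tag{1}$$
The statistical dimension is $s_\lambda=\mathrm{tr}\,K(K+\lambda\mathrm{Id})^{-1}$, and we write $s=\max\{2,s_\lambda\}$.

The *order* of a monomial is its number of distinct variables. The order of a set $\Lambda$ of monomials is the largest order of a member. The set is *hierarchical* if it contains all divisors of its members. It *supports* $Z$ if each row of $Z$ equals $(g_ip(x_i))_{i\le n}$ for a polynomial $p$ whose monomials lie in $\Lambda$.

If $\|x_i\|_2^2\le r$, the sampler returns monomials of degree up to $q=\Theta(r+\log n)$. This bounds their order only by $q$, and adding their divisors may multiply their number by $2^q$. Our question is the following.

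**H:** *Can the order of an embedding be bounded in terms of the statistical dimension instead of $n$? How small can a hierarchical set supporting an embedding be?*

### 1.2 Our Results

The *box radius* of $X$ is $\sum_{a=1}^d\max_iX_{a,i}^2$. For example, it equals $1$ when each coordinate is scaled to $[-1,1]$ and the bandwidth is $\sqrt d$. In Theorems 1 and 2 we assume $r\ge1$, $\epsilon<1$ and $\epsilon,\lambda\ge1/\mathrm{poly}(n)$. We set $q=C(r+\log n)$ for a large constant $C$. Algorithms use real arithmetic and are given a constant-factor upper estimate of $s$.

**Theorem 1.** *Let $X$ have box radius at most $r$. For some $D=O(r+\log(s/\epsilon))$, there is an algorithm that, with probability $0.99-1/\mathrm{poly}(n)$, computes an $(\epsilon,\lambda)$-embedding with $m=O(\epsilon^{-2}s\log n)$ rows, supported by a hierarchical set of order at most $D$ and size at most $m(eq/D)^{2D}$. Its running time is*
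$$\mathrm{poly}(q)\cdot\mathrm{nnz}(X)+\mathrm{poly}(q/\epsilon)\,(eq/D)^{4D}\cdot s^2n .$$

For constant $r$ and $\epsilon$ the size is $s^{O(\log\log n)}$. The underlying bound on the order, Lemma 9, holds for every $\lambda>0$. Under the weaker hypothesis used by Woodruff and Zandieh, we prove the following.

**Theorem 2.** *If $\|x_i\|_2^2\le r$ for all $i$, then some $(\epsilon,\lambda)$-embedding is supported by a hierarchical set of order $O(r+\log^2s+\log(1/\epsilon))$ and size*
$$(dq)^{O(\log^3s)}+2^{O(r)}\mathrm{poly}(s/\epsilon)\log n .$$

Four lower bounds complement these results.

**Theorem 3.** *Fix $\epsilon=1/2$ and an integer $t\ge2$. Each statement below holds for some dataset and some $\lambda\ge1$.*

*(a) The box radius is $1$, $s_\lambda\le2^t$, $n\le t^{O(t)}$, and every set supporting an embedding has order at least $t$.*

*(b) The box radius is $t$, $s_\lambda\le2$, and every set supporting an embedding has order $\Omega(t)$.*

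*(c) The box radius is $1$, $s_\lambda\le(t+1)^2$, $n\le t^{O(t)}$, and every embedding whose rows are multiples of the vectors $\phi_I$ uses a monomial of order greater than $t/3$.*

*(d) The points lie in the unit ball, $s_\lambda\le t+3$, $n\le2^{O(t^3)}$, and every hierarchical set supporting an embedding has size at least $2^t$.*

By (a) and (b), the order in Theorem 1 is optimal for constant $\epsilon$. For constant box radius, the Taylor series can also be truncated at degree $O(\log n/\log\log n)$. So for $\lambda=1$ and $\epsilon=1/2$, the worst-case order is
$$\Theta\big(\min\{\log s,\ \log n/\log\log n\}\big).$$

Part (c) shows that no choice of sampling probabilities can replace our extra step. On those datasets, the hierarchical closure of any sampled embedding has size $2^{\Omega(t)}$, while Theorem 1 gives $2^{O(\log^2t)}$. Part (d) shows that the size bound of Theorem 1 is false for balls.

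We do not know whether the size in Theorem 1 can be reduced to $\mathrm{poly}(s,\log n)$ for constant $r$ and $\epsilon$.

### 1.3 Prior Work

Cotter et al. (2011) studied Taylor features for the Gaussian kernel. Woodruff and Zandieh (2020, 2022) sample them by ridge leverage scores, with no control on the order other than the degree. Aggarwal and Alman (2022) determine the degree needed for entrywise approximation. Their polynomials omit the factor $g$, so Theorem 3(b) does not apply to them and they do better for large $r$. Their degree, however, grows with the precision regardless of $s$. Bach (2009) selects hierarchical models from labelled data by regularization.

The closest results concern exact algebraic structure. Every function on $k$ points can be interpolated from a hierarchical set of $k$ monomials (Möller & Buchberger, 1982; Pistone & Wynn, 1996), and such a set has order at most $\log_2k$. Altschuler and Parrilo (2021) bound the approximate rank of kernels on an algebraic variety through its Hilbert function. Their bounds give natural examples in which $s$ is polylogarithmic in $n$. Approximate vanishing ideals (Abbott et al., 2008; Heldt et al., 2009) yield hierarchical sets for noisy points, but to our knowledge without a comparison to the best low-rank approximation.

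For exactly $k$ Boolean points, Wigderson and Yehudayoff (2012) and Lovett and Zhang (2015) interpolate in degree $O(\log k)$ with quasi-polynomial coefficients. Our lemma follows their pattern of paying powers of $k$ over a geometric sequence of reductions. In our setting the points are real, their number is unrestricted, and only approximate rank is bounded.

### 1.4 Our Techniques

The exact theory reduces a monomial by subtracting multiples of polynomials that vanish on the data. If those polynomials vanish only approximately, each step can amplify the error. We therefore need short reductions. We also cannot assume that high powers of a variable have small approximate rank, because they carry almost no weight in $K$ when $d$ is large.

Consider a product of $j$ bounded variables whose subproducts lie near a $k$-dimensional space. Choose at most $k$ subproducts of a fixed length that express all others of that length with coefficients in $[-1,1]$. Now choose a random half $U$ of the variables. Each chosen subproduct has many variables outside $U$, so rewriting a subproduct inside $U$ moves many units of degree out of $U$. We reuse these relations until most variables of $U$ are gone, and then start again. Reaching order $D$ amplifies the error by only $k^{O(j/D)}$.

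To absorb this loss, we choose the $k$-dimensional space for the tensor square of the Taylor features. This takes $k=O(s^2)$ and multiplies the weight of degree $j$ by $2^j$. When $D$ is a large multiple of $\log s$, the gain exceeds the loss at every degree.

For a ball, single coordinates cannot be normalized in this way. We use clipped monomials of degree $O(\log s)$ as the variables instead.

## 2 Preliminaries

We give $\mathbb R^n$ the norm $\|v\|=\|g\circ v\|_2$, and $\mathrm{dist}$ always refers to it. Entrywise multiplication by a vector in $[-1,1]^n$ does not increase this norm. The space $\mathcal V(\Lambda)\subseteq\mathbb R^n$ is spanned by the evaluations of the monomials of $\Lambda$ on the data. The *weight* of a linear combination is the sum of the absolute values of its coefficients. Tensor products of matrices are taken column by column.

The following result is Theorem 2 of Woodruff and Zandieh (2020), together with the form of its output.

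**Lemma 4.** *Suppose $\|x_i\|_2^2\le r$ and $\epsilon,\lambda\ge1/\mathrm{poly}(n)$. In time $\mathrm{poly}(q)\,\mathrm{nnz}(X)+\mathrm{poly}(q/\epsilon)s^2n$, one can draw $m=O(\epsilon^{-2}s\log n)$ sequences $I_1,\dots,I_m$ of length at most $q$ and compute the rows $\phi_{I_l}/\sqrt{m\pi(I_l)}$. Here $\pi$ is a random distribution, and given $\pi$ the sequences are independent samples from it. With probability $1-1/\mathrm{poly}(n)$, these rows form an $(\epsilon,\lambda)$-embedding.*

We also need three elementary facts, proved in Appendix A. The first is the standard Auerbach basis argument.

**Claim 5.**

*(i) A finite family of vectors in a space of dimension at most $k$ has a subfamily of size at most $k$ that expresses every member with coefficients in $[-1,1]$.*

*(ii) If $Z_0$ is an $(\epsilon/4,\lambda)$-embedding and $\|Z-Z_0\|_{op}\le\epsilon\sqrt\lambda/8$, then $Z$ is an $(\epsilon,\lambda)$-embedding.*

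*(iii) If $\Lambda$ supports an $(\epsilon,\lambda)$-embedding and $\sum_Iw_I^2=1$, then $f=\sum_Iw_IX_I/\sqrt{|I|!}$ satisfies $\mathrm{dist}(f,\mathcal V(\Lambda))^2\le\lambda$.*

## 3 Algorithm and Analysis

The algorithm takes a rule that assigns a hierarchical set $\Lambda_I$ to each sequence $I$. It replaces each sampled monomial by its best approximation from that set. The rewriting described above is needed only in the analysis.

> **Algorithm 1** (Sample and Project)
>
> **input:** $X$, $\lambda$, $\epsilon$, and a rule $I\mapsto\Lambda_I$
> **output:** a matrix $Z$ and a hierarchical set $\Lambda$ supporting it
>
> 1. Run Lemma 4 with accuracy $\epsilon/4$ to obtain $I_1,\dots,I_m$.
> 2. For each $l$, find the vector $p_l\in\mathcal V(\Lambda_{I_l})$ minimizing $\|X_{I_l}-p_l\|$.
> 3. Set row $l$ of $Z$ to $g\circ p_l\big/\sqrt{|I_l|!\,m\,\pi(I_l)}$.
> 4. Return $Z$ and $\Lambda=\bigcup_l\Lambda_{I_l}$.

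**Lemma 6.** *Algorithm 1 returns an $(\epsilon,\lambda)$-embedding with probability $0.99-1/\mathrm{poly}(n)$, provided that*
$$\sum_{|I|\le q}\frac{\mathrm{dist}(X_I,\mathcal V(\Lambda_I))^2}{|I|!}\le\frac{\epsilon^2\lambda}{6400}.\tag{2}$$

*Proof.* Let $Z_0$ be the output of Lemma 4. Given $\pi$, the expectation of $\|Z-Z_0\|_F^2$ is at most the left side of (2), because the sampling probabilities cancel. Apply Markov's inequality and Claim 5(ii). ∎

### 3.1 Rewriting a Single Monomial

For vectors $u_1,\dots,u_j$ and $S\subseteq[j]$, let $u_S$ be the entrywise product of the $u_a$ with $a\in S$. The next lemma is our main tool.

**Lemma 7.** *Let $k\ge2$ and $D\ge32\ln(2k)$. Let $u_1,\dots,u_j\in[-1,1]^n$. Suppose that a subspace $V$ of dimension at most $k$ satisfies $\mathrm{dist}(u_S,V)\le\delta$ for all $S\subseteq[j]$. Then there is a linear combination $p$ of monomials in $u_1,\dots,u_j$, each of degree $j$ and order at most $D$, with weight at most $k^{64j/D}$ and*
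$$\|u_{[j]}-p\|\le3k^{64j/D}\,\delta .$$

*Proof.* We treat $u_1,\dots,u_j$ as formal variables and rewrite in phases. A phase starts at a monomial of degree $j$ whose set $A$ of variables has size $a>D$. Put $\ell=\lceil a/4\rceil$.

**Relations.** Apply Claim 5(i) to the orthogonal projections onto $V$ of the vectors $u_S$ with $S\subseteq A$ and $|S|=\ell$. We obtain a family $\mathcal B$ of at most $k$ such sets, and for every such $S$ an identity
$$u_S=\sum_{T\in\mathcal B}c_{S,T}\,u_T+e_S,\qquad|c_{S,T}|\le1,\qquad\|e_S\|\le(k+1)\delta.\tag{3}$$

**Choice of $U$.** Let $U$ be a uniformly random subset of $A$. With probability at least $1/2$ we have $|U|\ge a/2$. By Hoeffding's inequality, the probability that $|T\cap U|>3\ell/4$ for some $T\in\mathcal B$ is at most $ke^{-\ell/8}\le ke^{-a/32}<1/2$. We may therefore fix $U$ with
$$|U|\ge a/2,\qquad|T\cap U|\le3\ell/4\quad\text{for all }T\in\mathcal B .$$

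**Substitutions.** If a monomial contains at least $\ell$ variables of $U$, choose a set $S$ of $\ell$ of them. Factor out $u_S$ and substitute (3). This produces at most $k$ monomials of degree $j$ in the variables $A$, with coefficients in $[-1,1]$. It also produces an error of norm at most $(k+1)\delta$, since the cofactor lies in $[-1,1]^n$. Repeat on each new monomial, keeping $U$ and $\mathcal B$ fixed.

Each substitution lowers the total degree in the variables $U$ by at least $\ell/4$. Hence any chain of substitutions within the phase has length at most $4j/\ell\le16j/a$. A monomial admitting no further substitution has order at most
$$(a-|U|)+(\ell-1)<3a/4 .$$
If its order still exceeds $D$, it starts a new phase.

**Total error.** The process forms a tree rooted at $u_{[j]}$, with at most $k$ children per node. Along any path, the phase sizes exceed $D$ and each is less than $3/4$ of the previous one. The number of substitutions on a path is therefore at most
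$$\frac{16j}{D}\sum_{i\ge0}(3/4)^i=\frac{64j}{D}.$$
Let $H=\lfloor 64j/D\rfloor$. There are at most $k^H$ final monomials and at most $k^H/(k-1)$ substitutions. The coefficient accumulated along any path has absolute value at most $1$. Summing the final monomials with their coefficients gives $p$, with weight at most $k^H$ and error at most $\frac{k+1}{k-1}k^H\delta\le3k^H\delta$. ∎

### 3.2 Rewriting for the Gaussian Kernel

We now construct one subspace $V$ that serves all monomials. From here on, $k=\lceil4s^2\rceil\ge16$.

**Lemma 8.** *Suppose $\|x_i\|_2^2\le r$ for all $i$. There is a subspace $V$ of dimension at most $k$ for which the quantities*
$$T_i=\sum_{I\in[d]^i}\mathrm{dist}(X_I,V)^2,\qquad\delta_j^2=\sum_{i=0}^j\binom ji r^{j-i}\,T_i$$
*satisfy $\sum_{j\ge0}\frac{2^j}{j!}\delta_j^2\le4e^{3r}\lambda s$.*

*Proof.* Let $\Psi$ have rows $X_I/\sqrt{|I|!}$. Its columns $\psi_i$ satisfy $\|\psi_i\|_2^2\le e^r$, and $K$ is the Gram matrix of the vectors $g_i\psi_i$. At most $2s$ eigenvalues of $K$ exceed $\lambda$, and the others sum to at most $2\lambda s$. So there is an orthogonal projection $\Pi$ of rank at most $2s$ with
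$$\sum_ig_i^2\|\psi_i-\Pi\psi_i\|_2^2\le2\lambda s .$$

Let $V$ be the row space of $\Pi\Psi\otimes\Pi\Psi$, which has dimension at most $4s^2$. For each column,
$$\|\psi_i\otimes\psi_i-\Pi\psi_i\otimes\Pi\psi_i\|_2^2=\|\psi_i\|_2^4-\|\Pi\psi_i\|_2^4\le2e^r\|\psi_i-\Pi\psi_i\|_2^2 .$$
For $I$ of length $j$, the vector $X_I$ occurs among the rows of $\Psi\otimes\Psi$ once for each way of cutting $I$ in two. Its squared coefficients sum to $\sum_i\frac1{i!(j-i)!}=2^j/j!$. Thus $\sum_j\frac{2^j}{j!}T_j\le4e^r\lambda s$. Finally,
$$\sum_j\frac{2^j}{j!}\delta_j^2=\sum_{l\ge0}\frac{(2r)^l}{l!}\sum_{i\ge0}\frac{2^i}{i!}T_i\le4e^{3r}\lambda s .\qquad∎$$

For Theorem 1 we use the following rule: $\Lambda_I$ consists of all monomials of degree at most $|I|$ and order at most $D$ whose variables occur in $I$. This set is hierarchical.

**Lemma 9.** *If $X$ has box radius at most $r$, then for every $\lambda>0$ and every $D\ge400\ln k$,*
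$$\sum_I\frac{\mathrm{dist}(X_I,\mathcal V(\Lambda_I))^2}{|I|!}\le36\,e^{3r}\,2^{-D/2}\,\lambda s .$$

*Proof.* Discard zero rows of $X$. Put $\rho_a=\max_i|X_{a,i}|$, so that $\sum_a\rho_a^2\le r$. In particular Lemma 8 applies. Sequences of length at most $D$ contribute nothing to the sum.

Let $I=(i_1,\dots,i_j)$ with $j>D$, and let $u_b$ be row $i_b$ of $X$ divided by $\rho_{i_b}$. Apply Lemma 7 with the subspace $V$ of Lemma 8. Since $k^{128j/D}\le2^{j/2}$,
$$\mathrm{dist}(X_I,\mathcal V(\Lambda_I))^2\le9\cdot2^{j/2}\prod_{b=1}^j\rho_{i_b}^2\sum_{S\subseteq[j]}\mathrm{dist}(u_S,V)^2 .$$
Fix $S$ with $|S|=i$ and sum over $I\in[d]^j$. The positions in $S$ contribute $T_i$, and the other positions contribute at most $r^{j-i}$. Hence
$$\sum_{I\in[d]^j}\mathrm{dist}(X_I,\mathcal V(\Lambda_I))^2\le9\cdot2^{j/2}\delta_j^2\le9\cdot2^{-D/2}\,2^j\delta_j^2 .$$
Divide by $j!$, sum over $j>D$, and apply Lemma 8. ∎

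Theorems 1, 2 and 3 are proved in Appendices B, C and D.

### 3.3 Generalization to Dot-Product Kernels

Consider a kernel $\sum_ja_j\langle x,y\rangle^j$ with
$$0\le a_j\le1/j!,\qquad\binom{i+l}{i}a_{i+l}\le a_ia_l .$$
Lemmas 8 and 9 hold for this kernel with $g$ the all-ones vector and $a_j$ in place of $1/j!$. Indeed, we still have $\|\psi_i\|_2^2\le e^r$, and the tensor square gives degree $j$ the coefficient $\sum_ia_ia_{j-i}\ge2^ja_j$. The last step of Lemma 8 becomes
$$\sum_j2^ja_j\delta_j^2\le\sum_la_l(2r)^l\sum_i2^ia_iT_i\le e^{2r}\sum_i2^ia_iT_i .$$
The polynomial kernel $(1+\langle x,y\rangle/p)^p$ qualifies, since $j!\,a_j=\prod_{i<j}(1-i/p)$. On data of box radius $r$ it therefore has embeddings of order $O(r+\log(s/\epsilon))$, for every degree $p$.

## References

Abbott, J., Fassino, C., and Torrente, M.-L. Stable border bases for ideals of points. *J. Symbolic Computation*, 43, 2008.

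Aggarwal, A. and Alman, J. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *CCC*, 2022.

Altschuler, J. M. and Parrilo, P. A. Kernel approximation on algebraic varieties. arXiv:2106.02755, 2021.

Bach, F. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

Bien, J., Taylor, J., and Tibshirani, R. A lasso for hierarchical interactions. *Annals of Statistics*, 41, 2013.

Cohen, A. and Migliorati, G. Multivariate approximation in downward closed polynomial spaces. In *Contemporary Computational Mathematics*. Springer, 2018.

Cotter, A., Keshet, J., and Srebro, N. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

Heldt, D., Kreuzer, M., Pokutta, S., and Poulisse, H. Approximate computation of zero-dimensional polynomial ideals. *J. Symbolic Computation*, 44, 2009.

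Lovett, S. and Zhang, J. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*, 2015.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Möller, H. M. and Buchberger, B. The construction of multivariate polynomials with preassigned zeros. *EUROCAM*, 1982.

Pistone, G. and Wynn, H. P. Generalised confounding with Gröbner bases. *Biometrika*, 83, 1996.

Wigderson, A. and Yehudayoff, A. Population recovery and partial identification. *FOCS*, 2012.

Woodruff, D. P. and Zandieh, A. Near input sparsity time kernel embeddings via adaptive sampling. *ICML*, 2020.

Woodruff, D. P. and Zandieh, A. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.

## A Proof of Claim 5

(i) Choose a basis of the span from the family with maximum volume. By Cramer's rule, every coefficient has absolute value at most $1$.

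(ii) By the triangle inequality, $(\|Zv\|_2^2+\lambda\|v\|_2^2)^{1/2}$ is within a factor $1\pm\epsilon/8$ of the same expression for $Z_0$. For $\epsilon<1$ we have
$$\frac{(1+\epsilon/8)^2}{1-\epsilon/4}\le\frac1{1-\epsilon},\qquad\frac{(1-\epsilon/8)^2}{1+\epsilon/4}\ge\frac1{1+\epsilon}.$$

(iii) Let $v$ be a Euclidean unit vector orthogonal to $g\circ\mathcal V(\Lambda)$. Then $Zv=0$, so (1) gives $v^\top Kv\le\epsilon\lambda$. By Cauchy–Schwarz, $\langle v,g\circ f\rangle^2\le\sum_I\langle v,\phi_I\rangle^2\le\lambda$. Maximize over $v$. ∎

## B Proof of Theorem 1

By Lemma 9, condition (2) holds for an integer $D=O(r+\log(s/\epsilon))$. Lemma 6 then gives correctness. We have $D\le q$ when $C$ is large enough.

A monomial of order $i$ in $\Lambda_I$ has at most $\binom qi$ possible sets of variables, and at most $\binom qi$ possible exponent vectors on each. Thus
$$|\Lambda_I|\le\sum_{i\le D}\binom qi^2\le(eq/D)^{2D}.$$
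Forming and solving each of the $m$ least squares problems takes $O(qn|\Lambda_I|^2)$ operations. Adding the cost of Lemma 4 gives the stated time. ∎

## C Proof of Theorem 2

Put $Y=X/\sqrt r$, $b=\lceil40\log_2k\rceil$ and $D_0=\lceil64\ln k\rceil$. Take $V$, $T_i$ and $\delta_j$ from Lemma 8, and write $t_i=T_i/r^i$. For a unit vector $w\in\mathbb R^{d^i}$, call $(Y^{\otimes i})^\top w$ a *unit form* of degree $i$. It lies in $[-1,1]^n$, and by Cauchy–Schwarz it is within $\sqrt{t_i}$ of $V$. Products of unit forms are unit forms.

**Unit forms close to monomials.** Fix $1\le i\le b$. Let $\Pi_i$ project onto the top $k$ left singular vectors of $Y^{\otimes i}\mathrm{diag}(g)$, or onto all of them if there are fewer. By the Eckart–Young theorem, the rows of $(\mathrm{Id}-\Pi_i)Y^{\otimes i}$ have squared norms summing to at most $t_i$.

For $I\in[d]^i$ with $\ell_I=\|\Pi_ie_I\|_2^2>0$, let $w_I=\Pi_ie_I/\sqrt{\ell_I}$ and let $u_I$ be its unit form. Then
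$$\sum_I\ell_Iw_Iw_I^\top=\Pi_i,\qquad\sum_I\ell_I\big\|Y_I/\sqrt{\ell_I}-u_I\big\|^2\le t_i .$$
Call $I$ *good* if $\ell_I\ge1/(4d^i)$ and $\|Y_I/\sqrt{\ell_I}-u_I\|\le2\sqrt{t_i}$. The numbers $\ell_I$ of the other sequences sum to at most $1/2$, so $\sum_{I\text{ good}}\ell_Iw_Iw_I^\top\succeq\Pi_i/2$.

Every unit vector in the range of $\Pi_i$ therefore equals $\sum_{I\text{ good}}c_I\sqrt{\ell_I}\,w_I$ with $\|c\|_2\le\sqrt2$. This combination has weight at most $\sqrt{2k}$. By Claim 5(i), we can use a fixed set of at most $k$ good sequences instead, with weight at most $k\sqrt{2k}\le k^2$. Call their forms $u_I$ *atoms*. Over all $i\le b$ there are at most $bk$ atoms.

**Clipping.** Let $R=2d^{b/2}$, $\zeta\in(0,1)$ and $M=\lceil R^2\ln(R/\zeta)\rceil$. Define the polynomial
$$h(z)=z\cdot\Pr\big[\mathrm{Bin}(M,z^2/R^2)\le8M/R^2\big],$$
which has degree at most $2M+1$. By Chernoff bounds, the probability is at least $1-\zeta/R$ for $|z|\le2$ and at most $\zeta/R$ for $4\le|z|\le R$. Hence $|h|\le4$ on $[-R,R]$, and $|h(z)-z|\le\zeta$ on $[-2,2]$. It follows that $|h(z)-u|\le5|z-u|+\zeta$ whenever $|z|\le R$ and $|u|\le1$.

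For an atom, the entries of $Y_I/\sqrt{\ell_I}$ lie in $[-R,R]$. Applying $h$ entrywise gives a vector $\tilde u_I\in[-4,4]^n$ with
$$\|\tilde u_I-u_I\|\le10\sqrt{t_i}+\zeta\sqrt n .$$

Let $\Lambda^*$ contain all monomials of degree at most $q(2M+1)$ whose variables occur in the sequences of at most $D_0$ atoms. This set is hierarchical and has order at most $bD_0=O(\log^2s)$.

**High degrees.** Let $b\le j\le q$ and $\eta=\delta_j/r^{j/2}$, so that $t_i\le\eta^2$ for all $i\le j$. Write $j=i_1+\dots+i_N$ with $1\le i_l\le b$ and $N=\lceil j/b\rceil\le2j/b$.

Replace $Y^{\otimes j}$ by $\bigotimes_l\Pi_{i_l}Y^{\otimes i_l}$. The squared norms of the changes in the rows sum to at most $N\eta^2$. After an orthogonal change of rows, the new matrix has at most $k^N$ nonzero rows. Each is a combination, of weight at most $k^{2N}$, of products of $N$ atoms.

All subproducts of such a product are unit forms of degree at most $j$. Lemma 7 with order $D_0$ therefore rewrites it with error at most $3e^N\eta$ and weight at most $e^N$. Now replace every atom by its clipped version. By telescoping, this changes each resulting monomial by at most $N4^N(10\eta+\zeta\sqrt n)$. Its degree in the original variables is at most $Nb(2M+1)\le 2q(2M+1)$, so we double the degree bound in the definition of $\Lambda^*$. Altogether,
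$$\Big(\sum_{I\in[d]^j}\mathrm{dist}(Y_I,\mathcal V(\Lambda^*))^2\Big)^{1/2}\le\sqrt N\eta+k^{5N/2}e^N\big(3\eta+N4^N(10\eta+\zeta\sqrt n)\big).$$
Since $k\ge16$, the right side is at most $k^{5N}(\eta+\zeta\sqrt n)\le2^{j/4}(\eta+\zeta\sqrt n)$.

Square this bound and multiply by $r^j/j!$. For any $D\ge b$, Lemma 8 gives
$$\sum_{D<|I|\le q}\frac{\mathrm{dist}(X_I,\mathcal V(\Lambda^*))^2}{|I|!}\le8e^{3r}2^{-D/2}\lambda s+2e^{2r}\zeta^2n .$$
This is at most $\epsilon^2\lambda/6400$ for suitable $D=O(r+\log(s/\epsilon))$ and $\ln(1/\zeta)=O(q)$.

**Conclusion.** Apply Lemma 6 with $\Lambda_I=\Lambda^*$ for $|I|>D$, and with $\Lambda_I$ the set of divisors of the monomial indexed by $I$ otherwise. The resulting set has order at most $\max\{D,bD_0\}$ and size at most $m2^D+|\Lambda^*|$, where
$$|\Lambda^*|\le(bk+1)^{D_0}\big(2q(2M+1)+1\big)^{bD_0}=(dq)^{O(\log^3s)} .\qquad∎$$

## D Proof of Theorem 3

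Datasets may contain repeated points. If all but $n'$ points lie at $a$ locations, then $s_\lambda\le a+n'/\lambda$, because $K$ is a positive semidefinite matrix of rank at most $a$ plus one of trace at most $n'$.

**Part (a).** Take equally many copies of each point of $\{\pm t^{-1/2}\}^t$, just enough that $n>et^t$, and set $\lambda=1$. The product $f$ of all $t$ coordinates has the form required by Claim 5(iii). It is orthogonal on the data to every monomial that omits a variable, and $\|f\|^2=n/(et^t)>1$. So a supporting set has order $t$.

**Part (b).** Set $\lambda=t\cdot t!$. For each integer $w\le t/2$, take $w!(t-w)!$ copies of every point of $\{0,1\}^t$ with $w$ ones. This gives $t!$ points per level. Add $4\lambda$ copies of the all-ones point $\mathbf 1$. Then $s_\lambda\le2$.

Suppose a supporting set has order at most $D$, where $1\le D\le t/2$. Apply Claim 5(iii) to $f(x)=e^{\langle\mathbf 1,x\rangle-t/2}$. We get a polynomial $p$ of order at most $D$ with
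$$\sum_i\big(e^{-\|x_i-\mathbf 1\|_2^2/2}-g_ip(x_i)\big)^2\le\lambda .$$
The average $P(w)$ of $p$ over points with $w$ ones is a polynomial in $w$ of degree at most $D$ (Minsky & Papert, 1969). The display gives $P(t)\ge e^{t/2}/2$, and $|P(w)|\le(1+\sqrt t)e^{t/4}$ for integers $0\le w\le t/2$.

Interpolate $P$ at $0,h,\dots,Dh$, where $h=\lfloor t/(2D)\rfloor\ge t/(4D)$. The absolute values of the Lagrange polynomials at $t$ sum to at most $(2t/h)^D/D!\le(8e)^D$. Hence $(8e)^D\ge e^{t/4}/(2+2\sqrt t)$, and $D=\Omega(t)$.

**Part (c).** Let $d=t$, $\lambda=1$ and $y_0=\mathbf 1/\sqrt t$. For $a\in[t]$, let $y_a$ be $y_0$ with coordinate $a$ set to zero. Take $B$ copies of $(l/t)y_a$ for all $0\le l,a\le t$. Define
$$\Delta_af=\sum_{l=0}^t(-1)^{t-l}\binom tlf(ly_a/t),\qquad\Delta'=\Delta_0-\frac1t\sum_{a=1}^t\Delta_a .$$
A monomial $f$ of order $o$ satisfies $\Delta'f=(o/t)\Delta_0f$.

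Choose $v,v'\in\mathbb R^n$ with $\langle v,g\circ f\rangle=\Delta_0f$ and $\langle v',g\circ f\rangle=\Delta'f$ for all $f$, spreading each coefficient evenly over the copies. Both squared Euclidean norms are at most $2e4^t/B$. Let $Q=v^\top Kv$. The sequences of length $t$ alone give $Q\ge t!/t^{2t}$. So for some $B=t^{O(t)}$, both squared norms are at most $0.001Q$.

The number $\langle v,\phi_I\rangle$ depends only on $|I|$ and vanishes for $|I|<t$. A uniformly random sequence of any fixed length at least $t$ has expected order at least $(1-1/e)t$. Jensen's inequality gives $v'^\top Kv'\ge0.399Q$.

Now (1) yields $\|Zv\|_2^2\le2.002Q$ and $\|Zv'\|_2^2\ge0.265Q$. If every row of $Z$ were a multiple of some $\phi_I$ of order at most $t/3$, we would have $\|Zv'\|_2^2\le\|Zv\|_2^2/9<0.265Q$, a contradiction.

**Part (d).** Put $N=2^t$, $d=N^{20t}$, $\lambda=(dN)^t$ and $y=\mathbf 1/\sqrt d$. Let $G$ be the set of $N$ zeros of the Chebyshev polynomial $T_N$, divided by $\sqrt t$. The dataset has two kinds of points:

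- For $l=0,\dots,t$, take $d\lambda$ copies of $(l/t)y$.
- For each $A\subseteq[d]$ with $1\le|A|<t$, take $\lambda/(dN)^{|A|}$ copies of each point that vanishes outside $A$ and has its other coordinates in $G$.

All points lie in the unit ball. There are at most $\sum_{a\ge1}\binom da\lambda/d^a\le2\lambda$ points of the second kind. So $s_\lambda\le t+3$ and $n\le2^{O(t^3)}$.

Suppose a hierarchical set $\Lambda$ with $|\Lambda|<N$ supports an embedding. Its members have order less than $t$ and all exponents less than $N$. Apply Claim 5(iii) to $f(x)=\langle y,x\rangle^t/\sqrt{t!}$. Since $g_i^2\ge1/e$, we get a polynomial $p=\sum_{x^\gamma\in\Lambda}p_\gamma x^\gamma$ with
$$\sum_i(f(x_i)-p(x_i))^2\le e\lambda .$$
Thus $|f-p|\le2/\sqrt d$ at points of the first kind. Since $|f|\le1$, the root mean square of $p$ on the grid belonging to $A$ is at most $3d^{|A|/2}$.

The polynomials $1$ and $\sqrt2\,T_i(\sqrt t\,z)$, for $1\le i<N$, are orthonormal for the uniform measure on $G$. Consider a univariate polynomial of degree less than $N$ with root mean square $1$ on $G$. By Markov's derivative inequality, its coefficient of $z^l$, for $l\ge1$, has absolute value at most $\sqrt{2N}(N^2\sqrt t)^l\le N^{4l}$. Norms of linear functionals multiply under tensor products. Restricting $p$ to the variables of $x^\gamma$ therefore gives
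$$|p_\gamma|\le3d^{a/2}N^{4|\gamma|}\qquad\text{when }x^\gamma\text{ has order }a\ge1 .$$
If $x^\gamma$ is not multilinear, then $|\gamma|>a$. At points of the first kind,
$$|p_\gamma x^\gamma|\le3N^{4a}\big(N^4/\sqrt d\big)^{|\gamma|-a}\le3N^{4t}/\sqrt d .$$

Take the $t$-th finite difference along the points $(l/t)y$. It annihilates the multilinear terms of $p$, which have degree less than $t$. Its value on $f$ is $\sqrt{t!}/t^t\ge N^{-t}$. Its coefficients have total absolute value $N$, so
$$N^{-t}\le N\cdot\frac{2+3N^{4t+1}}{\sqrt d}\le5N^{2-6t}.$$
This is false for $t\ge2$. Hence $|\Lambda|\ge2^t$. ∎
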